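# On the hardness of link deletion and point deletion bisimulations in games on hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisimilarity for the modal logics of link deletion and point deletion is known to be in PSPACE, without a matching lower bound. We prove one for hypergraph models, in which a link may contain more than two points. Point sabotage bisimilarity is PSPACE-complete as soon as directed links may contain three points. For a large constant $k$, the plain and generalized versions of sabotage and point sabotage bisimilarity, as well as local sabotage bisimilarity, are PSPACE-complete on undirected models whose links contain at most $k$ points. The problem for ordinary Kripke models remains open. On simple graphs, we show that generalized point sabotage bisimilarity is isomorphism unless the vertex-coloured form of Harary's set reconstruction conjecture fails.

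## 1 Introduction

In many games on graphs the board changes during play. In the sabotage game [4], one player travels along links while the other removes them, and in related games it is points that disappear. Sabotage modal logic (SML) [1] and the modal logic of stepwise removal (MLSR) [5] describe these two kinds of change. Their bisimulations tell us when two boards offer the same possibilities, however they are damaged later.

Model checking is PSPACE-complete for both logics [5, 14]. Model comparison is less well understood. Ghosh, Gupta and Li [8, 9] give PSPACE upper bounds and leave the lower bounds open. In [8] they also ask whether sabotage bisimilarity might be in NP, and whether its local version is easier.

We settle these questions for boards whose links may join a bounded number of points. The *rank* of a model is the largest number of points in a link. The languages stay the same. No point or link is specially protected, and the number of deletions is not limited.

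**Theorem 1.** *Point sabotage bisimilarity is PSPACE-complete on finite directed hypergraph models of rank at most $3$.*

**Theorem 2.** *There is a constant $k$ such that each of the following is PSPACE-complete on finite undirected hypergraph models of rank at most $k$: sabotage, generalized sabotage, local sabotage, point sabotage and generalized point sabotage bisimilarity.*

In both theorems the proposition letters are part of the input. The constant $k$ is large, and we have not optimized it. Neither theorem decides the case of ordinary Kripke models.

The difficulty is that the challenger may dismantle any gadget of a reduction, in any order. We therefore arrange that every deletion made out of turn also destroys the evidence he would need to profit from it.

Several ingredients have earlier sources. The parity gadgets descend from Cai, Fürer and Immerman [7], and they serve the purpose of defender's forcing [12]. Non-isomorphic structures with matching one-point deletions were found by Stockmeyer [17] and Kocay [13], and Ivanov [11] uses a parity obstruction that most single deletions remove. Section 4.4 uses the even and odd subsets of Berge and Rado [3]. Those constructions concern one deletion, whereas we must control all sequences of deletions. Pezzoli [15] proved PSPACE-completeness for Ehrenfeucht–Fraïssé games with the number of rounds given in the input.

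Section 2 introduces the models and bisimulations. Sections 3 and 4 prove Theorems 1 and 2. Section 5 returns to Kripke models.

## 2 On link deletion and point deletion in hypergraphs

### 2.1 Models and logics

A *model* is a triple $\mathcal M=(W,R,V)$, where $W$ is a finite set of points, $V$ is a valuation, and $R$ is a set of *links*. A link $T\Rightarrow H$ consists of non-empty sets $T,H\subseteq W$, its *tails* and *heads*. Its rank is $|T\cup H|$. Kripke models are the case $|T|=|H|=1$. A model is *undirected* if $T=H$ for every link, and we then regard a link as a set.

A point $v$ is a *successor* of $w$ if some link has $w$ as a tail and $v$ as a head. The modality $\lozenge$ refers to this binary relation. For a link $e$, the model $\mathcal M-e$ is obtained by removing $e$. For a point $u$, the model $\mathcal M-u$ is obtained by removing $u$ and every link containing it.

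The deletion modalities are read as usual:

- $\blacklozenge\varphi$ says that $\varphi$ holds after some link is deleted. In $\blacklozenge^\psi_\chi\varphi$, that link must have a tail satisfying $\psi$ and a head satisfying $\chi$.
- $\langle-\rangle\varphi$ says that $\varphi$ holds after some point other than the current one is deleted. In $\langle-\psi\rangle\varphi$, that point must satisfy $\psi$.

### 2.2 Five notions of bisimulation

A relation $Z$ between pointed models is a *bisimulation* if $(\mathcal M,w)Z(\mathcal N,w')$ implies the following.

1. **Atom:** $w$ and $w'$ satisfy the same letters.
2. **Zig for moves:** every successor $v$ of $w$ is matched by a successor $v'$ of $w'$ with $(\mathcal M,v)Z(\mathcal N,v')$.
3. **Zig for deletions:** the relevant clause below holds.
4. **Zag:** clauses 2 and 3 hold with the two sides exchanged.

The deletion clauses are as follows.

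- **Sabotage (s).** For every link $e$ of $\mathcal M$ there is a link $e'$ of $\mathcal N$ with $(\mathcal M-e,w)Z(\mathcal N-e',w')$.
- **Generalized sabotage (g).** As for s. In addition, before the deletion, $Z$ relates every tail of either link to some tail of the other, and likewise for heads.
- **Local sabotage (l).** As for s, with $e$ and $e'$ ranging over the links that have $w$ and $w'$, respectively, as a tail.
- **Point sabotage (d).** For every $u\ne w$ there is $u'\ne w'$ with $(\mathcal M-u,w)Z(\mathcal N-u',w')$.
- **Generalized point sabotage (r).** As for d, and in addition $(\mathcal M,u)Z(\mathcal N,u')$.

On Kripke models, s, g, d and r are the four notions of [8]. For s, l and d we also use the standard game: Spoiler moves the token or deletes on either side, and Duplicator answers on the other. Spoiler can win from any position whose two sides differ on a basic modal formula.

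**Proposition 3.** *All five bisimilarity problems are in PSPACE.*

*Proof.* Given $\mathcal M$ and $\mathcal N$, start with all pairs of points that satisfy Atom, and repeatedly discard a pair that violates a clause. Conditions about $\mathcal M$ and $\mathcal N$ themselves are checked against the current set of pairs. Conditions about the models after a deletion are checked recursively.

No bisimilar pair is discarded. The surviving pairs, together with the bisimilar pairs of smaller models, form a bisimulation. The recursion has linear depth and uses polynomial space at each level. ∎

### 2.3 The arena of a formula

We reduce from the truth of quantified Boolean formulas $\Phi=Q_1x_1\cdots Q_nx_n\,\varphi$, where $\varphi$ is in conjunctive normal form with at most three literals per clause. This problem is PSPACE-complete [18].

We may assume that each variable occurs at most three times. To achieve this, replace its occurrences by fresh copies, quantify the copies existentially and innermost, and add a cycle of implications through the variable and its copies.

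As in the reduction for Geography [16], we turn $\Phi$ into an acyclic *arena* for two players, Eve and Adam.

- For $1\le i\le n$ there is a node $\kappa_i$. It belongs to Eve if $Q_i=\exists$ and to Adam otherwise.
- For each $\lambda\in\{x_i,\neg x_i\}$ there is a path $\kappa_i\to m_\lambda\to\lambda\to\kappa_{i+1}$. The node $m_\lambda$ and the *literal node* $\lambda$ belong to Adam.
- The node $\kappa_{n+1}$ is the root of a full binary tree in which Adam selects a clause and then Eve selects one of its literals. For a leaf $f$, let $\operatorname{lit}(f)$ be the corresponding literal node.

A play runs from $\kappa_1$ to a leaf $f$, and Eve wins if it passes through $\operatorname{lit}(f)$. Thus Eve has a winning strategy if $\Phi$ is true, and Adam has one otherwise.

Each node of Eve has exactly two successors. Only $\kappa_2,\dots,\kappa_{n+1}$ have more than one predecessor.

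## 3 Point sabotage bisimulation in rank three

From now on, bits are added in $\mathbb F_2$.

### 3.1 The model

A *pair* $x$ consists of two points $(x,0)$ and $(x,1)$, which are the only points satisfying a letter $p_x$. The pair is *intact* while both points are present.

Every node $\nu$ of the arena gives a pair, also called $\nu$. If $\nu$ belongs to Eve, it gives three more pairs $y_\nu,z_\nu,u_\nu$. These one or four pairs form the *block* of $\nu$. We also have a point $q_\nu$ for each node and one point $\star$, each with its own letter.

Every arc $\nu\to\mu$ has an *exit pair*. If $\nu$ belongs to Adam, the exit pair is $\nu$. If $\nu$ belongs to Eve, it is $y_\nu$ for one arc and $z_\nu$ for the other.

The model $\mathcal A_\Phi$ has the following links, for all bits $a,c$.

For every node $\nu$:
$$\{(\nu,a)\}\Rightarrow\{(\nu,a+1)\}.\tag{1}$$

For every arc $\nu\to\mu$ with exit pair $x$:
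$$\{(x,a),(\mu,a+1)\}\Rightarrow\{(\mu,a)\},\tag{2}$$
$$\{(x,a)\}\Rightarrow\{(\mu,c),q_\mu\},\qquad \{(x,a)\}\Rightarrow\{q_\mu\}.\tag{3}$$

For every leaf $f$:
$$\{(f,0)\}\Rightarrow\{\star,q_{\operatorname{lit}(f)}\}.\tag{4}$$

For every node $\nu$ of Eve, omitting subscripts:
$$\{(\nu,a)\}\Rightarrow\{(y,c)\},\quad \{(y,0),(y,1)\}\Rightarrow\{(z,c)\},\quad \{(z,0),(z,1)\}\Rightarrow\{(u,c)\},\tag{5}$$
$$\{(u,a)\}\Rightarrow\{(\nu,a),(u,a+1)\},\tag{6}$$
$$\{(u,a+c)\}\Rightarrow\{(y,a),(z,c)\}.\tag{7}$$

This model has rank $3$ and is computable in polynomial time.

Say that the tokens are *opposite* if they occupy the two different points of one pair. Spoiler wants to keep them opposite until he reaches a leaf. The links (3) force him to delete $q_\mu$ before entering $\mu$, which records his route. The links (5)–(7) let Duplicator make Eve's choices.

### 3.2 Correctness

**Lemma 4.** *If $\Phi$ is false, then $(\kappa_1,0)$ and $(\kappa_1,1)$ are not d-bisimilar in $\mathcal A_\Phi$.*

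*Proof.* Spoiler plays on the left and follows a winning strategy of Adam. Suppose the tokens are at $(\nu,a)$ and $(\nu,a+1)$, and that this block and all later blocks are intact on both sides. We first bring the tokens to opposite points of an exit pair.

If $\nu$ belongs to Adam, they are already there, and Spoiler selects the arc prescribed by the strategy. If $\nu$ belongs to Eve, he proceeds as follows.

- He deletes $(\nu,a+1)$. Now $\lozenge p_\nu$ fails on the left, so by (1) Duplicator must delete $(\nu,a)$.
- He moves through $y$ and $z$ to $(u,a)$. There $\lozenge p_\nu$ holds by (6), so Duplicator must arrive at $(u,a+1)$.
- He deletes $(y,1)$. Duplicator must delete a point of $y$. Otherwise he also deletes $(y,0)$, and after her reply $\lozenge(p_\nu\wedge\neg\lozenge p_y)$ holds only on the left.
- If she deleted $(y,0)$, he moves to $(y,0)$, and she must move to $(y,1)$. If she deleted $(y,1)$, he moves to $(z,a)$, and by (7) she must move to $(z,a+1)$.

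The tokens are now opposite on the exit pair of an arc $\nu\to\mu$. Spoiler deletes $q_\mu$. Since this point is a successor on both sides and has its own letter, Duplicator must do the same. Only the links (2) now lead from the tokens into $\mu$, so his next move puts them on opposite points of $\mu$.

Eventually the tokens are opposite at a leaf $f$. Adam has won the resulting play, so $q_{\operatorname{lit}(f)}$ is present on both sides. By (4), exactly one token has $\star$ as a successor. ∎

**Lemma 5.** *If $\Phi$ is true, then $(\kappa_1,0)$ and $(\kappa_1,1)$ are d-bisimilar in $\mathcal A_\Phi$.*

*Proof.* Fix a winning strategy of Eve. Duplicator keeps a bit $\beta(x)$ for each pair, initially $0$. She regards $\beta$ as the involution that sends $(x,a)$ to $(x,a+\beta(x))$ and fixes all other points. Her invariant is:

> $\beta$ carries the left token and the left set of deleted points to their right counterparts.

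She answers every deletion by its image under $\beta$. This is legal and preserves the invariant.

A move stays in the current block, enters the block of a successor node, or goes to one of the dead ends $q_\mu,\star$. Hence the visited blocks trace a path in the arena. Duplicator changes $\beta$ only when a block is entered, and only on intact pairs of that block.

To *switch on* a block $\nu$, she sets $\beta(\nu)=1$. If $\nu$ belongs to Eve and $y,z,u$ are all intact, she also sets $\beta(u)=1$ and $\beta(x)=1$. Here $x\in\{y,z\}$ is the exit pair that Eve's strategy chooses after the path so far. She begins by switching on $\kappa_1$.

We now check each kind of move.

*Moves within a block.* A move within a pair along (2) is also available along (1), so we consider only (1) and (5)–(7). We always have $\beta(u)=\beta(y)+\beta(z)$. Hence $\beta$ permutes the links (1), (5) and (7). It also permutes the links (6) if $\beta(u)=\beta(\nu)$.

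This last equality fails only if one of $y,z,u$ was already damaged when the block was entered. In that case no link (6) can ever be used on either side. Indeed, reaching $u$ for the first time requires $y$ and $z$ to have been intact, and (6) requires $u$ to be intact. So Duplicator can always answer by the image under $\beta$.

*Moves from an exit pair $x$ to $q_\mu$.* She copies the move.

*Moves from an exit pair $x$ into $\mu$.* At this moment $\beta$ vanishes on the block of $\mu$. If $q_\mu$ is present, she uses (3) to move to the same point as Spoiler and leaves $\beta$ unchanged. Otherwise he has used (2), so $\mu$ is intact. She uses (2) as well, and switches on $\mu$ if $\beta(x)=1$. The invariant is preserved in both cases.

*Moves along (4) at a leaf $f$.* If $\beta(f)=0$, she copies the move. If $\beta(f)=1$, every block on the path was switched on. The path therefore follows Eve's strategy, and $q_\mu$ was deleted for each of its nodes $\mu\ne\kappa_1$. The path contains $\operatorname{lit}(f)$, so the link (4) is absent on both sides. ∎

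Lemmas 4 and 5, together with Proposition 3, prove Theorem 1.

## 4 A study of all five bisimulations

The last proof used the fact that a token never returns to an earlier block. This is of no help on undirected models or for the generalized bisimulations, which can inspect distant points. We now enforce the order of play through the deletions alone.

### 4.1 Guarded equations

A *guarded system* consists of variables and equations over $\mathbb F_2$. An equation $E$ has the form $\sum_{x\in S_E}x=c_E$, with $S_E\neq\emptyset$. It comes with a set $G_E$ of variables, called its *guards*, which is disjoint from $S_E$.

In the *query game*, Spoiler queries variables one at a time in any order, and Duplicator gives each a permanent value. An equation is *active* while none of its guards has been queried. Duplicator loses if, at some moment, an active equation has all its variables queried and is false.

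Let $\Sigma$ be the following system, whose variables are the nodes of the arena.

| Equation | Present for | Input | Outputs |
|---|---|---|---|
| $\kappa_1=1$ | the start | none | $\kappa_1$ |
| $\nu+\mu=0$ | each arc $\nu\to\mu$ from a node of Adam | $\nu$ | $\mu$ |
| $\nu+\mu+\mu'=0$ | each node $\nu$ of Eve, with successors $\mu,\mu'$ | $\nu$ | $\mu,\mu'$ |
| $f=0$ | each leaf $f$ | $f$ | none |

An equation in the first three rows is guarded by all successors of its outputs, and by all predecessors of its outputs other than its input. The equation $f=0$ has the single guard $\operatorname{lit}(f)$.

**Lemma 6.** *Duplicator wins the query game on $\Sigma$ if $\Phi$ is true, and Spoiler wins it otherwise.*

*Proof.* Suppose $\Phi$ is false. Spoiler queries $\kappa_1$ and then builds a path of nodes with value $1$. At a node of Adam, he queries the successor prescribed by a winning strategy. At a node of Eve, he queries both successors.

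The equation just completed is active, because he has queried neither a successor of its outputs nor a literal node off the path. So unless Duplicator loses, one output has value $1$, and he continues there. He reaches a leaf $f$ of value $1$ with $\operatorname{lit}(f)$ unqueried, and wins.

Suppose $\Phi$ is true, and fix a winning strategy of Eve. Duplicator attaches a *history*, a path from $\kappa_1$, to every node that she answers with $1$. She answers a query $\mu$ with $1$ exactly if $\mu$ is an output of an active equation such that:

- its input, if it has one, has already received $1$;
- if the input belongs to Eve, then Eve's strategy chooses $\mu$ after the history of the input.

There is at most one such equation, since two equations with a common output are guarded by each other's inputs. The history of $\mu$ is the history of the input, if any, followed by $\mu$.

Consider an active equation $C$ with all its variables queried. If $C$ is $\kappa_1=1$, it holds by her rule.

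Suppose $C$ is in the second or third row, with input $\nu$. No output received $1$ through another equation, since the input of that equation guards $C$. So if $\nu$ has value $0$, all outputs have value $0$. If $\nu$ has value $1$, then no successor of $\nu$ was queried before $\nu$, because these successors guard every equation with output $\nu$. Hence the outputs of $C$ were queried later, and exactly one received $1$.

Finally, suppose $C$ is $f=0$. If $f$ had value $1$, its history would follow Eve's strategy and so contain $\operatorname{lit}(f)$. Every node of a history has been queried, so $C$ would not be active. ∎

### 4.2 Hiding values from the token

In our models, the position of the token will commit Duplicator to the values of several variables before they are queried. To make this harmless, we split each variable into three shares.

Let $O$ be the set of *objects* $(\nu,j)$ and $(C,j)$, where $\nu$ is a node, $C$ is an equation of $\Sigma$, and $j\in\mathbb Z_3$. The *support* of $(\nu,j)$ is $\{\nu\}$, and the support of $(C,j)$ is $S_C$. Let $O_j$ be the set of objects with index $j$ or $j+1$. Every object lies in two of the three sets $O_j$.

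The system $\Sigma^*$ has the objects as its variables. Its equations are
$$E_{C,j}:\qquad (C,j)+(C,j+1)+\sum_{\nu\in S_C}(\nu,j)=c_C .$$
The guards of $E_{C,j}$ are the objects in $O_j$ whose support meets $G_C$. Thus all variables and guards of $E_{C,j}$ lie in $O_j$. If we read $\nu$ as $\sum_j(\nu,j)$, the three equations $E_{C,j}$ add up to $C$.

The arena has bounded degree, and each literal labels at most three leaves. Hence every equation of $\Sigma^*$ has a bounded number of variables and guards, and every object occurs in a bounded number of equations in either role. These bounds do not depend on $\Phi$.

**Lemma 7.** *If $\Phi$ is false, Spoiler wins the query game on $\Sigma^*$.*

*Proof.* He plays his strategy for $\Sigma$, querying the three shares of a node and taking their sum as its value. When an active equation $C$ is violated, he queries the three objects $(C,j)$. No queried object has support meeting $G_C$. So all three equations $E_{C,j}$ are active, and one of them is false. ∎

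For the rest of this subsection let $\Phi$ be true, and fix Duplicator's winning strategy for $\Sigma$. A *state* consists of the following data.

- A set $D\subseteq O$. Let $Q$ be the union of the supports of its members. An object is *settled* if its support is contained in $Q$.
- A play on $\Sigma$ following her strategy, in which exactly the nodes of $Q$ have been queried. Let $\alpha$ be her answers.
- An assignment $\xi$ to the settled objects such that $\sum_j\xi(\nu,j)=\alpha(\nu)$ for all $\nu\in Q$. It must satisfy every $E_{C,j}$ that has $S_C\subseteq Q$ and no guard in $D$.

The empty data form a state. In every state, all members of $D$ are settled.

A bit $b$ is *admissible* for an object $o$ if $o$ is unsettled or $b=\xi(o)$. A *view at $j$* is a map $\delta:O_j\to\mathbb F_2$ that agrees with $\xi$ on settled objects and satisfies $E_{C,j}$ whenever $S_C\not\subseteq Q$. We also call it a view *for* each equation $E_{C,j}$. All values of a view are admissible.

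**Lemma 8.** *The following hold in every state.*

*(a) A view for $E$ satisfies $E$ if no guard of $E$ lies in $D$.*

*(b) If $o\in O_j$ and $b$ is admissible for $o$, then some view $\delta$ at $j$ has $\delta(o)=b$.*

*(c) For every view $\delta$ and object $o$, there is a state with $D'=D\cup\{o\}$ and $\xi'\supseteq\xi$ in which $\delta$ is still a view. The bit $\xi'(o)$ is admissible for $o$ in the old state.*

*Proof.* (a) Let $E=E_{C,j}$. If $S_C\subseteq Q$, the view agrees with $\xi$ on the variables of $E$, and $\xi$ satisfies $E$. Otherwise the claim is part of the definition of a view.

(b) Use $\xi$ on settled objects, $b$ on $o$, and arbitrary values elsewhere. If $S_C\not\subseteq Q$, then $(C,j)$ and $(C,j+1)$ are both unsettled, and at least one differs from $o$. Adjust that one to satisfy $E_{C,j}$. It is a variable of no other equation with index $j$.

(c) Let $\delta$ be a view at $j$. Extend the play by querying the new nodes in the support of $o$, obtaining $Q'$ and $\alpha'$. Give every newly settled object of $O_j$ its value under $\delta$. For each new node $\nu$, choose $\xi'(\nu,j+2)$ so that its three shares add up to $\alpha'(\nu)$.

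It remains to choose $\xi'(C,j+2)$ for each $C$ with $S_C\subseteq Q'$ and $S_C\not\subseteq Q$. The equation $E_{C,j}$ already holds, because $\delta$ satisfies it. The object $(C,j+2)$ occurs in both of the other equations of $C$. There are two cases.

- If $\alpha'$ satisfies $C$, choose the value that satisfies $E_{C,j+1}$. Then $E_{C,j+2}$ holds too, since the three equations add up to $C$.
- If $\alpha'$ violates $C$, then some guard of $C$ lies in $Q'$, since Duplicator has not lost. This guard lies in the support of some $o'\in D'$. The object $o'$ guards two of the three equations, and hence at least one of $E_{C,j+1}$ and $E_{C,j+2}$. Choose the value that satisfies the other one.

The requirements on equations with $S_C\subseteq Q$ have only become weaker. So we have a state, and $\delta$ is a view in it by construction. The last assertion follows from $\xi'\supseteq\xi$. ∎

Call the elements of $O\times\mathbb F_2$ *items*. An assignment $\delta$ acts on the items of its domain by $\delta\cdot(o,a)=(o,a+\delta(o))$. Items will be points in the next subsection and links in the one after it.

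### 4.3 Point deletion (d-bisimulation and r-bisimulation)

We define undirected models $\mathcal M$ and $\mathcal N$ on the same points. These are a root $\rho$, the items, and a point $h_E$ for each equation $E$ of $\Sigma^*$. The letter $p_o$ holds at the two items of $o$, and $p_E$ holds at $h_E$.

Both models have all the links $\{\rho,(o,a)\}$. For $\mathbf a\in\mathbb F_2^{S_E}$, put
$$L(E,\mathbf a)=\{\rho,h_E\}\cup\{(o,\mathbf a_o):o\in S_E\}\cup(G_E\times\mathbb F_2).$$
This set is a link of $\mathcal M$ if $\sum_o\mathbf a_o=0$, and a link of $\mathcal N$ if $\sum_o\mathbf a_o=c_E$. The rank is bounded by a constant.

The models have two properties, the second with $\theta_E=\lozenge p_E$.

**(P1)** After any deletions made while the token is at $\rho$, the formula $\lozenge p_o$ holds at $\rho$ exactly if an item of $o$ survives.

**(P2)** Suppose that only items have been deleted, that exactly one item $(o,\mathbf a_o)$ survives for each $o\in S_E$, and that both items survive for each $o\in G_E$. Then the basic modal formula $\theta_E$ holds at $\rho$ exactly if $\sum_o\mathbf a_o$ equals $0$ in the case of $\mathcal M$, or $c_E$ in the case of $\mathcal N$.

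**Lemma 9.** *If $\Phi$ is false, then $(\mathcal M,\rho)$ and $(\mathcal N,\rho)$ are not d-bisimilar.*

*Proof.* Spoiler stays at $\rho$ and follows Lemma 7. To query $o$, he deletes $(o,1)$ on the left. Duplicator must delete an item of $o$. Otherwise he also deletes $(o,0)$, and after her reply $\lozenge p_o$ holds only on the right, by (P1).

Let $(o,b)$ be the surviving item on the right. He takes $b$ as the answer to the query. Eventually these answers violate an active equation $E$. On the left, the surviving items of its variables all have bit $0$. By (P2), $\theta_E$ holds only on the left. ∎

**Lemma 10.** *If $\Phi$ is true, then $(\mathcal M,\rho)$ and $(\mathcal N,\rho)$ are r-bisimilar.*

*Proof.* Take any state and any set $X$ of points such that $D$ is the set of objects with an item in $X$. Let $X'=\xi\cdot X$, where points other than items are fixed. For $w\notin X$, let $Z$ relate $(\mathcal M-X,w)$ to $(\mathcal N-X',w')$ in two cases:

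- $w=w'$, and this point is not an item;
- $w=(o,a)$ and $w'=(o,a+b)$, with $b$ admissible for $o$.

In both cases $w'\notin X'$ and Atom holds. The empty state relates the two roots. We check Zig. The same argument gives Zag, because all the shifts are involutions.

*Moves.* Suppose $w$ moves along a surviving link. If that link is $\{\rho,(o,a)\}$, match it with $\{\rho,(o,a+b)\}$. Here $b$ is the current shift if $w=(o,a)$, and any admissible bit otherwise.

If the link is $L(E,\mathbf a)$, then no guard of $E$ lies in $D$, since the link survives. By Lemma 8(b) there is a view $\delta$ for $E$ with $\delta\cdot w=w'$. By Lemma 8(a), $\delta\cdot L(E,\mathbf a)$ is a link of $\mathcal N$. It avoids $X'$, because $\delta$ agrees with $\xi$ on $D$. Every point of the first link is related to its image in the second.

*Deletions.* The deletion of a point that is not an item is copied. Suppose an item $u=(o,a)\neq w$ is deleted. Choose a view $\delta$ with $\delta\cdot w=w'$, apply Lemma 8(c), and answer with $u'=(o,a+\xi'(o))$.

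The points $u$ and $u'$ are related before the deletion, since $\xi'(o)$ was admissible. We have $u'\ne w'$: if $w$ is the other item of $o$, then $\delta(o)=\xi'(o)$, so both items are shifted by the same bit. Finally, $w$ and $w'$ remain related, since $\delta$ is still a view. ∎

Every r-bisimulation is a d-bisimulation. Lemmas 9 and 10 therefore give hardness for both notions.

### 4.4 Link deletion (s-, g- and l-bisimulation)

A *pattern* for an equation $E$ of $\Sigma^*$ is a set $P\subseteq(S_E\cup G_E)\times\mathbb F_2$ that contains exactly one item $(o,\mathbf a_o)$ for each $o\in S_E$. It may contain any items of the guards. Its *weight* is
$$\sum_{o\in S_E}\mathbf a_o+|P\cap(G_E\times\mathbb F_2)|\pmod 2 .$$

We define new undirected models $\mathcal M$ and $\mathcal N$. Both have a root $\rho$ and a point $h_o$ for each object $o$. In addition, $\mathcal M$ has a point $(E,P)$ for each pattern $P$ for $E$ of weight $0$, and $\mathcal N$ has one for each pattern of weight $c_E$. The letter $p_o$ holds at $h_o$, and $p_E$ holds at the points $(E,P)$.

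Each model has one link for each item, formed from its own points:
$$e(o,a)=\{\rho,h_o\}\cup\{(E,P):(o,a)\in P\}.$$
These links are distinct, because every object is a variable of some equation. We identify each link with its item. The bounds in Section 4.2 show that the rank is bounded by a constant.

**Lemma 11.** *If $\Phi$ is false, then $(\mathcal M,\rho)$ and $(\mathcal N,\rho)$ are neither s-bisimilar nor l-bisimilar.*

*Proof.* Property (P1) is immediate. Property (P2) holds with
$$\theta_E=\lozenge\Big(p_E\wedge\bigwedge_{o\in S_E}\lozenge p_o\wedge\bigwedge_{o\in G_E}\neg\lozenge p_o\Big).$$
Indeed, under the hypothesis of (P2), the only possible witness is $(E,P)$ with $P=\{(o,\mathbf a_o):o\in S_E\}$. This pattern has weight $\sum_o\mathbf a_o$. If the model contains that point, it is a successor of $\rho$.

The proof of Lemma 9 now applies. Every link contains $\rho$, so all of Spoiler's deletions are local. ∎

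**Lemma 12.** *If $\Phi$ is true, then $(\mathcal M,\rho)$ and $(\mathcal N,\rho)$ are both g-bisimilar and l-bisimilar.*

*Proof.* Take any state and any set $X$ of items whose set of objects is $D$, and put $X'=\xi\cdot X$. Between $\mathcal M-X$ and $\mathcal N-X'$, let $Z$ relate $\rho$ and each $h_o$ to itself. Let it relate $(E,P)$ to $(E,P')$ if some view $\delta$ for $E$ satisfies
$$\delta\cdot(P\setminus X)=P'\setminus X'.\tag{8}$$
Atom holds, and the empty state relates the two roots.

**Claim.** *If $(o,a)\notin X$ and $b$ is admissible for $o$, then $(o,a+b)\notin X'$. Moreover, every point of either of the links $e(o,a)$ in $\mathcal M$ and $e(o,a+b)$ in $\mathcal N$ is related to some point of the other.*

The first assertion and the cases of $\rho$ and $h_o$ are clear. Let $(E,P)\in e(o,a)$, and use Lemma 8(b) to choose a view $\delta$ for $E$ with $\delta(o)=b$.

- If no guard of $E$ lies in $D$, then $P'=\delta\cdot P$ has weight $c_E$, by Lemma 8(a).
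- Otherwise $X'$ contains an item of a guard of $E$. Adding this item to $\delta\cdot P$, or removing it, changes the weight. Do so if necessary to obtain a pattern $P'$ of weight $c_E$.

In both cases $(E,P')$ is a point of $\mathcal N$. It satisfies (8), because $\delta$ agrees with $\xi$ on $D$, and it lies in $e(o,a+b)$. The other direction is symmetric. This proves the claim.

Now let $w$ and $w'$ be related. If they are pattern points, fix a view $\delta$ witnessing (8). Otherwise let $\delta$ be any view. By symmetry it again suffices to check Zig.

*Moves.* Suppose $w$ moves along a surviving link $e(o,a)$. There is an admissible $b$ with $w'\in e(o,a+b)$. For a pattern point take $b=\delta(o)$, and otherwise take any admissible bit. The claim supplies a matching successor.

*Deletions.* Suppose $e(o,a)$ is deleted. Apply Lemma 8(c) to $\delta$ and $o$, and answer with $e(o,a+\xi'(o))$. The claim, applied in the old state, shows that this link is present and gives the extra condition of g-bisimulation.

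The map $\delta$ remains a view, so $\delta(o)=\xi'(o)$ whenever $o$ is in its domain. Hence (8) persists, and $w$ and $w'$ remain related. The same equality shows that if $w$ lies in the deleted link, then $w'$ lies in the answering link. This gives the clause for l-bisimulation. ∎

Every g-bisimulation is an s-bisimulation, so Lemmas 11 and 12 give hardness for s, g and l. All the constructions take polynomial time. Together with Section 4.3 and Proposition 3, this proves Theorem 2.

## 5 Further remarks

### 5.1 From link deletion to point deletion

In [8], link deletion is reduced to point deletion by replacing each link with a point marked by a new letter $i$, and allowing only marked points to be deleted. Call the resulting variant of r-bisimulation *$i$-bisimulation*. For this variant, our lower bound holds on ordinary Kripke models.

**Corollary 13.** *Deciding $i$-bisimilarity is PSPACE-complete on finite Kripke models, even symmetric ones.*

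*Proof.* The upper bound is proved as in Proposition 3. For hardness, replace every link in Section 4.4 by an $i$-point joined in both directions to the members of that link. Lemma 11 goes through with $\lozenge\lozenge$ in place of $\lozenge$.

Extend the relation of Lemma 12 by relating surviving points $e(o,a)$ and $e(o,a+b)$ whenever $b$ is admissible. The claim and the argument for moves give the two move clauses. Deletions are answered as before. If the tokens are on such $i$-points, use a view with $\delta(o)=b$, as in Lemma 10. ∎

### 5.2 Returning to games on graphs

For unrestricted deletion on ordinary graphs, there is an obstacle to a similar proof. A *card* of a graph is the isomorphism type of a subgraph obtained by deleting one vertex. Harary [10] conjectured that a simple graph with at least four vertices is determined by its set of cards. The *vertex-coloured form* of the conjecture makes the same assertion with colour-preserving isomorphisms. Connections between reconstruction and other logical games appear in [6].

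**Proposition 14.** *Assume the vertex-coloured form of Harary's conjecture. Then two finite pointed Kripke models with symmetric irreflexive relations are r-bisimilar exactly if they are isomorphic.*

*Proof.* Isomorphic models are bisimilar. Bisimilar models have equally many points. Bisimilar points also have the same degree, since the degree is the least number of deletions that can make $\lozenge\top$ false.

Take a smallest pair $(\mathcal M,w)$, $(\mathcal N,w')$ that is r-bisimilar but not isomorphic. Let $K=\mathcal M-w$ and $K'=\mathcal N-w'$. Colour each vertex by its valuation and by whether it is adjacent to the removed point. Then $K\not\cong K'$.

If the deletion of $v$ is answered by $v'$, minimality gives $K-v\cong K'-v'$. So $K$ and $K'$ have the same set of cards. The points $v$ and $v'$ are bisimilar, and $w,w'$ have equal degrees both before and after the deletion. Hence $v$ and $v'$ have the same colour and the same degree in $K$ and $K'$. It follows that $K$ and $K'$ have equally many edges and equally many vertices of each colour.

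These data determine a coloured graph with at most two vertices. For three vertices there are three cases:

- With one colour, the number of edges determines the graph.
- With two colours, the number of edges and the card on the two equally coloured vertices determine it.
- With three colours, the cards determine it.

Thus $K$ has at least four vertices, contradicting the assumption. ∎

Under this conjecture, r-bisimilarity on simple graphs is equivalent to graph isomorphism, and so is decidable in quasi-polynomial time [2]. Extending the r case of Theorem 2 to simple graphs would therefore either refute the conjecture or put PSPACE in quasi-polynomial time. We leave open the unconditional complexity of the five problems on general Kripke models, and the least rank for which Theorem 2 holds.
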